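\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax optimal subsampling for functional quantile regression without eigenvalue or leverage conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling reduces the cost of fitting a quantile regression to a large collection of curves. We prove that the penalized spline subsampling estimator of the slope is pointwise asymptotically normal for arbitrary bounded curves, provided that its linear term is nondegenerate and no observation dominates that term. No condition is placed on eigenvalues or leverages, and the number of knots has no upper bound. The penalty must have order at least one, and the smoothing parameter must be at least a constant times the ratio of the full sample size to the subsample size. Both requirements are sharp. We then give subsampling probabilities that attain the asymptotic minimax risk among all estimators and all sequential subsampling rules. The constant is exact when the Sobolev norm of the slope is bounded in mean square, and within a factor of ten over a Sobolev ball.
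\end{abstract}

\section{Introduction}\label{sec1}

Many data sets now consist of a very large number $n$ of curves with scalar responses. When fitting a model to all of them is too expensive, or when responses are costly to measure, one works with a subsample of size $r$. The statistical questions are how the resulting estimator is distributed and how the subsample should be drawn.

For scalar covariates, Wang et al.\ (2018) chose subsampling probabilities by minimizing an asymptotic variance, and Wang and Ma (2021) did so for quantile regression. Wang et al.\ (2022) showed that inverse probability weights can waste information. For functional mean regression, see Liu et al.\ (2021) and He and Yan (2022). Vayness and Sangnier (2026) treat kernel methods with a twice differentiable loss and a regularization parameter that has a positive limit.

In functional quantile regression with full data, Kato (2012) obtained minimax rates. Sang et al.\ (2022) proved weak convergence for a smoothed loss. They assume i.i.d.\ curves, a polynomial rate for the eigenvalues of the penalty relative to the covariance, and a bound on the kurtosis of every projection of the curve. For deterministic designs, the normal approximation of M-estimators has rested since Huber (1973) on conditions such as that the largest leverage times the dimension tends to zero. Such conditions are awkward in subsampling, where good designs seek out rare curves.

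The closest work is that of Yan et al.\ (2022). Their Theorem 3 states pointwise normality of an inverse probability weighted penalized spline estimator with $K$ knots, and they derive A- and L-optimal probabilities from it. Two points in that theorem need repair. First, their Assumption 6 asks for $\max_i(n\pi_i)^{-1}=O(r^{-1})$, although this maximum is at least one. We read the bound as $O(1)$. Second, their Lemma 1 gives order $K^{-1}$ to all eigenvalues of the Gram matrix, although for bounded curves its trace is $O(K^{-1})$. The problem is therefore ill-posed, and we show that the stated limit can fail throughout their range of smoothing parameters when the penalty order $q$ is at least one.

This paper makes three contributions.
\begin{enumerate}
\item We prove a normal limit for the same estimator, with the unsmoothed loss and the same variance formula, without conditions on eigenvalues, kurtosis or leverages (Theorems \ref{th1} and \ref{th2}). The largest leverage may stay bounded away from zero while the effective dimension diverges, and $K$ may exceed $n$.
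\item We show that the two requirements on the penalty, $q\ge1$ and a smoothing parameter of order at least $n/r$, cannot be relaxed (Theorem \ref{th3}). Theorem \ref{th2} thus replaces the theorem of Yan et al., in a different range of the smoothing parameter, and the change of range is unavoidable.
\item We replace optimality among inverse probability weighted estimators by minimax optimality among all estimators and all sequential subsampling rules (Theorem \ref{th4}). The gain over the L-optimal probabilities can be a power of $r$.
\end{enumerate}

Section \ref{sec2} gives the model and the limit theorem for general weights. Section \ref{sec3} treats subsampling, Section \ref{sec4} gives two examples, and Section \ref{sec5} discusses limitations. The proofs are in the Appendix.

\section{Model and Estimation}\label{sec2}

\subsection{Functional quantile regression}

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. The Sobolev space $W^q$ has norm $\|b\|_q^2=\|b\|^2+\|b^{(q)}\|^2$. For fixed $\tau\in(0,1)$, the model is
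\[
y_i=\ip{x_i}{\beta}+\epsilon_i,\qquad \PP(\epsilon_i<0)=\tau,\qquad i=1,\dots,n.
\]
The curves $x_i$ are non-random, and the errors are independent with densities $f_i$. Limits are taken as $n\ge r\to\infty$. The curves, the densities, $\beta$ and the point $t$ may vary with $n$. The letters $c,C$ denote positive constants that do not.

\subsection{Weighted estimation of $\beta(t)$}

Let $B(t)$ be the vector of B-splines of fixed degree $p\ge q$ with $K$ equispaced interior knots. Put $B_i=\int_0^1x_iB$ and $D_j=\int_0^1B^{(j)}(B^{(j)})^T$. Let $\psi(u)=\tau-I(u<0)$ and $\rho(u)=u\psi(u)$. Given weights $w_i\ge0$, set $\tilde\beta=B^T\tilde\theta$, where $\tilde\theta$ is any measurable minimizer of
\begin{equation}\label{obj}
\sum_{i=1}^nw_i\rho(y_i-B_i^T\theta)+\frac\lambda2\theta^TD\theta .
\end{equation}
Here $D$ is either the roughness penalty $D_q$ or the Sobolev penalty $D_0+D_q$. The full data estimator has $w_i=1$ and $r=n$.

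\subsection{Asymptotic theory of $\tilde\beta(t)$}

\begin{assumption}\label{A1}
The curves satisfy $\max_i\|x_i\|\le C$.
\end{assumption}

\begin{assumption}\label{A2}
There is a spline $\beta_0=B^T\theta_0$ with $\|\beta_0\|_q\le C$ such that $b_a=\beta_0-\beta$ satisfies $\sup_t|b_a(t)|=o(r^{-1/2})$.
\end{assumption}

\begin{assumption}\label{A3}
Each $f_i$ is Lipschitz with constant $C$, and $f_i(0)\ge c$.
\end{assumption}

\begin{assumption}\label{A4}
The weights are independent of the errors. With $m_i=\E w_i$, they satisfy $\sum_im_i\le Cr$, $\E e^{w_i}-1\le Cm_i$, and $\mathrm{Cov}(w_i^k,w_j^k)\le0$ for $i\ne j$ and $k=1,2$.
\end{assumption}

\begin{assumption}\label{A5}
We have $q\ge1$ and $c\le\lambda=o(r)$. If $D=D_q$, then also $\sum_im_i\ip{x_i}{P}^2\ge cr\|P\|^2$ for all polynomials $P$ of degree less than $q$.
\end{assumption}

\begin{remark}
By standard spline approximation, Assumption \ref{A2} holds if $\|\beta\|_q\le C$ and $r=o(K^{2q-1})$. It also follows from the smoothness assumption and the condition $r=o(K^2)$ of Yan et al.\ (2022). Assumption \ref{A3} strengthens their continuity of the densities, but needs no moments of the errors. It implies $\sup_uf_i(u)\le C$. The last part of Assumption \ref{A5} concerns only the $q$ unpenalized directions.
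\end{remark}

Define
\[
H=\sum_im_if_i(0)B_iB_i^T+\lambda D,\qquad g=H^{-1}B(t).
\]
The shrinkage bias and the variance of the linear term are
\[
b_\lambda(t)=-\lambda g^TD\theta_0,\qquad s_n^2=\tau(1-\tau)\sum_i\E(w_i^2)(B_i^Tg)^2 .
\]

\begin{theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A5} hold, and let $\sigma_n>0$ satisfy
\begin{equation}\label{noether}
\sum_im_i(B_i^Tg)^2=O(\sigma_n^2),\qquad \lambda\max_i|B_i^Tg|=o(\sigma_n).
\end{equation}
Then
\begin{equation}\label{lin}
\tilde\beta(t)-\beta(t)-b_a(t)-b_\lambda(t)=\sum_iw_i\psi(\epsilon_i)B_i^Tg+o_P(\sigma_n).
\end{equation}
If also $\sigma_n=O(s_n)$, the left side divided by $s_n$ converges in distribution to $N(0,1)$.
\end{theorem}

For $\lambda\asymp1$, the second part of (\ref{noether}) is Noether's condition that no coefficient of the linear term dominates. A condition of this kind is needed even for least squares. It involves only the functional being estimated. The proof applies to any other linear functional of $\tilde\theta$ as well.

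\section{The optimal subsampling}\label{sec3}

\subsection{Subsampling estimator and its asymptotic distribution}

Draw $r$ indices with replacement, using probabilities $\pi_i$ that do not depend on the responses, and let $R_i$ count the draws of $i$. Yan et al.\ (2022) minimize
\[
\frac1r\sum_i\frac{R_i}{\pi_i}\rho(y_i-B_i^T\theta)+\frac{\lambda'}2\theta^TD_q\theta .
\]
This is (\ref{obj}) with $w_i=R_i/(n\pi_i)$, $m_i=r/n$ and $\lambda=r\lambda'/n$. As in their paper, put $H_\tau=H/r$, $G=n^{-1}\sum_iB_iB_i^T$, and
\[
V=\frac{\tau(1-\tau)}{K}H_\tau^{-1}\Big(V_\pi+\frac{r-1}{n}G\Big)H_\tau^{-1},\qquad V_\pi=\frac1{n^2}\sum_i\frac{B_iB_i^T}{\pi_i}.
\]
The next assumption will make Noether's condition automatic.

\begin{assumption}\label{A6}
The operators $n^{-1}\sum_ix_i\otimes x_i$ converge in operator norm to some $\Gamma$, and every $x_i$ is orthogonal to the kernel of $\Gamma$.
\end{assumption}

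By the strong law of large numbers in Hilbert space, this holds almost surely for an i.i.d.\ sequence from any bounded distribution on $L^2[0,1]$.

\begin{theorem}\label{th2}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold, and let $\max_i(n\pi_i)^{-1}=O(1)$. Then $s_n^2=(K/r)B(t)^TVB(t)$, and the following hold.

(a) If (\ref{noether}) holds with $\sigma_n=s_n$, then, in distribution,
\[
\{B(t)^TVB(t)\}^{-1/2}\sqrt{r/K}\,\big\{\tilde\beta(t)-\beta(t)-b_a(t)-b_\lambda(t)\big\}\to N(0,1).
\]
The first part of (\ref{noether}) is automatic if $\max_in\pi_i=O(1)$ or $\liminf r/n>0$.

(b) Suppose instead that Assumption \ref{A6} holds with $\Gamma$ injective, that $\lambda\asymp1$, that $\beta$ is fixed and $\|b_a\|_q\to0$, and that $B(t)^TH^{-1}B(t)=O(s_n^2)$. Then, in distribution,
\[
\{B(t)^TVB(t)\}^{-1/2}\sqrt{r/K}\,\{\tilde\beta(t)-\beta(t)\}\to N(0,1).
\]
\end{theorem}

The requirements $\lambda\ge c$ and $q\ge1$ cannot be weakened.

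\begin{theorem}\label{th3}
Let $K\to\infty$, $\lambda>0$ and $D=D_q$. Suppose that either $q\ge1$ and $\lambda\to0$, or $q=0$ and $\lambda=O(1)$. Take $\beta=0$ and $\pi_i=1/n$, and fix $t\in[0,1]$. There are curves and bounded i.i.d.\ errors satisfying Assumptions \ref{A1}--\ref{A4}, the polynomial condition in Assumption \ref{A5}, and $\max_i|B_i^Tg|=o(s_n)$, such that
\[
\{B(t)^TVB(t)\}^{-1/2}\sqrt{r/K}\,\tilde\beta(t)\to+\infty\quad\text{in probability}.
\]
\end{theorem}

Yan et al.\ assume $\lambda'=o(n^{1/2}K^{1/2-2q})$, $K=o(n^{1/2})$ and $r=o(K^2)$. For $q\ge1$ these give $\lambda=o(\sqrt{K/n})$, so Theorem \ref{th3} applies to every positive smoothing parameter in their range.

\subsection{Optimal subsampling probabilities}

We now optimize over estimators as well as subsamples. All curves are known, and at most $r$ responses may be read. A \emph{sequential rule} chooses each index using the responses already read and independent randomization.

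Fix $q\ge1$, a constant $\lambda>0$, and known numbers $\underline f_i\in[c,C]$. Put $\iota_i=\underline f_i^{\,2}/\{\tau(1-\tau)\}$. Let $\mathcal F$ be the class of error laws in the model whose densities are $C_0$-Lipschitz and satisfy $f_i(0)\ge\underline f_i$, where $C_0\ge\max_i\iota_i$ is a constant. For an estimator $\hat\beta(t)$, a normalization $v$ and a truncation level $A$, define
\[
\mathcal R_A(v)=\sup\E\min\big[\{\hat\beta(t)-\beta(t)\}^2/v,\ A\big].
\]
The supremum is over $\mathcal F$ and over random slopes, independent of the errors, with $\lambda\E\|\beta\|_q^2\le1$. These include all fixed slopes in the ball $\lambda\|\beta\|_q^2\le1$.

Let $\Pi=\{\varpi\in[0,1]^n:\sum_i\varpi_i\le r\}$ be the set of inclusion probabilities, and define
\[
H(\varpi)=\sum_i\varpi_i\iota_iB_iB_i^T+\lambda(D_0+D_q),\qquad v_t(\varpi)=B(t)^TH(\varpi)^{-1}B(t).
\]
The function $v_t$ is convex. Let $\varpi^*$ minimize it on $\Pi$, and put $g^*=H(\varpi^*)^{-1}B(t)$. The partial derivatives of $v_t$ at $\varpi^*$ are $-\iota_i(B_i^Tg^*)^2$, so $\varpi^*$ is characterized by
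\begin{equation}\label{equiv}
\sum_i\varpi_i^*\iota_i(B_i^Tg^*)^2=\max_{\varpi\in\Pi}\sum_i\varpi_i\iota_i(B_i^Tg^*)^2 .
\end{equation}
Thus $\varpi^*$ selects the $r$ largest values of $\iota_i(B_i^Tg^*)^2$ and randomizes only among ties.

For $\varpi\in\Pi$, procedure $\mathcal P(\varpi)$ selects the indices independently with probabilities
\[
\varpi_i^\circ=(1-2r^{-1/4})\varpi_i+r^{3/4}/n .
\]
If more than $r$ are selected, it returns zero. Otherwise it minimizes (\ref{obj}) with $D=D_0+D_q$, taking $w_i=\underline f_i/\{\tau(1-\tau)\}$ for selected indices and $w_i=0$ for the others. It uses neither inverse probabilities nor density estimates.

\begin{theorem}[Minimax optimality]\label{th4}
(a) For every $\varepsilon\in(0,1)$ there is an $A$, depending only on $\varepsilon$, such that the following hold for all curves and all $n,r,K$.
\begin{itemize}
\item Every estimator based on a sequential rule has $\mathcal R_A(v_t(\varpi^*))\ge1-\varepsilon$.
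\item Every estimator based on a subsample drawn independently of the responses, with inclusion probabilities $\varpi$, has $\mathcal R_A(v_t(\varpi))\ge1-\varepsilon$.
\end{itemize}
If the supremum is restricted to fixed slopes with $\lambda\|\beta\|_q^2\le1$, both statements hold with $A=8$ and lower bound $1/10$.

(b) Let Assumptions \ref{A1} and \ref{A6} hold. Take $K$ so large that the $W^q$-orthogonal projection onto the splines has sup-norm error $o(r^{-1/2})$ on the unit ball of $W^q$. Then, for every sequence $\varpi\in\Pi$ and every $A$, procedure $\mathcal P(\varpi)$ satisfies
\[
\limsup\mathcal R_A(v_t(\varpi))\le1 .
\]
In particular, $\mathcal P(\varpi^*)$ is asymptotically minimax among all sequential rules and estimators.
\end{theorem}

\begin{remark}
Every sufficiently large $K$ is allowed in (b). Indeed, the representers of point evaluations form a compact subset of $W^q$, on which the projections converge uniformly. Since $t$ may vary with $n$, the theorem is uniform in $t$. Hence minimizing $\int_0^1v_t(\varpi)\,\mathrm dt=\tr\{H(\varpi)^{-1}D_0\}$ gives the response-independent design with the smallest integrated pointwise minimax risk. This is the counterpart of A-optimality.
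\end{remark}

\begin{remark}
The criterion $v_t$ is known from mean regression. It is the Bayesian form of $c$-optimality (Elfving, 1952; Chaloner, 1984); see also Mutn\'y and Krause (2022). The threshold rule (\ref{equiv}) is the usual one for bounded designs (Pronzato and Wang, 2021). The reduction to a hardest one-dimensional subproblem follows Donoho (1994). What Theorem \ref{th1} adds is that quantile regression attains the bound, although nothing is known about the spectrum of the selected curves.
\end{remark}

\subsection{Tuning parameter selection}

Theorems \ref{th2} and \ref{th3} suggest taking $K$ large and keeping $\lambda'$ at least of order $n/r$. In Theorem \ref{th4}, $\lambda$ is the inverse squared radius of the smoothness class. The minimax choice therefore lies at the lower end of the range in which Theorem \ref{th1} is valid. Tuo and Zou (2024) found the same order to be optimal for linear functionals of kernel ridge regression.

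\section{Examples}\label{sec4}

Take $q=1$, $D=D_0+D_1$, $\lambda=1$, identically distributed errors and equal $\iota_i=\iota$. The cosines $\omega_0=1$ and $\omega_k(t)=\sqrt2\cos(\pi kt)$ are orthonormal in $L^2$ and orthogonal in $W^1$, with $\|\omega_k\|_1^2=1+\pi^2k^2$. We take $K$ large enough that the spline quantities have the order of their limits as $K\to\infty$.

\subsection{A design with large leverage}

Use the full data. Let $x_1=\omega_1$, and spread the other curves evenly over $\omega_0,\omega_2,\dots,\omega_{2k}$ with $k\asymp n^{1/3}$. The first leverage $f_1(0)B_1^TH^{-1}B_1$ is bounded away from zero, and the sum of the leverages has order $n^{1/3}$. Their product diverges, so Huber's condition fails even with the effective dimension in place of the dimension. At $t=1/2$, symmetry gives $B_1^Tg=0$, and the other ratios $|B_i^Tg|/s_n$ have order $n^{-1/2}$. Thus Theorem \ref{th1} applies.

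\subsection{A polynomial gain over L-optimal subsampling}

Fix $s>1$. Let the curves be $\omega_k$, $0\le k\le r^{1/3}$, with frequencies proportional to $(k+1)^{-s}$ up to rounding. Take $n$ so large that each occurs at least $r^{2/3}$ times. If $N_k$ is the expected number of selected copies of $\omega_k$, then
\[
v_0(\varpi)\asymp\sum_{k\ge0}(\iota N_k+1+\pi^2k^2)^{-1}.
\]
The L-optimal probabilities $\pi_i\propto|B_i|$ of Yan et al.\ have order $1/n$ here. They give $N_k\le Cr(k+1)^{-s}$ and $v_0\ge cr^{-1/(s+2)}$. Equal allocation to the distinct curves shows that $v_0(\varpi^*)\le Cr^{-1/3}$. By Theorem \ref{th4}, every estimator based on the L-optimal subsample loses a factor of order at least $r^{1/3-1/(s+2)}$ against $\mathcal P(\varpi^*)$.

\section{Conclusions}\label{sec5}

A derivative penalty with $\lambda$ bounded away from zero can replace the usual design conditions in the limit theory of functional quantile regression, and a weaker penalty cannot. This allows the subsample to be optimized freely and yields its minimax risk.

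The results concern pointwise estimation, bounded curves and deterministic smoothing parameters. The exact constant in Theorem \ref{th4} is for the mean square constraint on the slope. Over a Sobolev ball we have determined the risk only within a factor of ten. We have not treated the estimation of $s_n$ or simultaneous confidence bands.

\appendix
\section{Proofs for theoretical results}

We first remove a few influential observations and show that the remaining leverages decay at a universal rate (Lemma \ref{lem2}). We then approximate the loss by a quadratic, separately on each dyadic level of leverage (Lemmas \ref{lem3} and \ref{lem4}). Several tools are borrowed. The determinant argument is familiar from linear bandits (Abbasi-Yadkori et al., 2011). Gaussian smoothing with the variational formula for entropy is the PAC-Bayesian method (Catoni, 2007). Keeping only the signs of residuals outside a band is an idea of Portnoy and Koenker (1997).

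Call $\sum_{i\in I}m_i$ the \emph{mass} of $I$. For a spline $b=B^T\theta$ write $J(b)=\theta^TD\theta$. Assumptions \ref{A1}--\ref{A5} are in force until the end of the proof of Theorem \ref{th1}. They give
\begin{equation}\label{coerc}
\|b\|_1^2\le CJ(b)+Cr^{-1}\sum_im_i\ip{x_i}{b}^2 .
\end{equation}
For $D=D_0+D_q$ this follows from $\|b\|_1\le C\|b\|_q$. For $D=D_q$, subtract the Taylor polynomial $P$ of degree $q-1$, note that $\|b-P\|_1^2\le CJ(b)$, and apply Assumption \ref{A5} to $P$.

Assumption \ref{A4} gives $\E w_i^k\le C\,k!\,m_i$. Splitting coefficients by sign, it also gives
\begin{equation}\label{var}
\mathrm{Var}\Big(\sum_ic_iw_i^k\Big)\le C\sum_im_ic_i^2,\qquad k=1,2.
\end{equation}

Let $\beta^*=B^T\theta^*$ minimize $\sum_im_i\E\{\rho(y_i-B_i^T\theta)-\rho(\epsilon_i)\}+\lambda\theta^TD\theta/2$. Put
\[
\delta_i=\ip{x_i}{\beta^*-\beta},\qquad u_i=\epsilon_i-\delta_i,\qquad \mu_i=\E\psi(u_i),\qquad h_i=f_i(\delta_i).
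\]
Note that $|\mu_i|\le C|\delta_i|$ and $\mu_i=-f_i(0)\delta_i+O(\delta_i^2)$.

\begin{lemma}\label{lem1}
The minimizer $\theta^*$ exists, $\sum_im_i\mu_iB_i=\lambda D\theta^*$, and $\sum_im_i\delta_i^2\le C\lambda$.
\end{lemma}

\begin{proof}
By Assumption \ref{A3}, $\E\{\rho(\epsilon_i-\delta)-\rho(\epsilon_i)\}$ lies between $c\min(\delta^2,|\delta|)$ and $C\delta^2$. With (\ref{coerc}), this makes the criterion coercive. The stated identity is its first order condition. Comparison with $\theta_0$ gives
\[
\sum_im_i\min(\delta_i^2,|\delta_i|)+\lambda J(\beta^*)\le C\lambda .
\]
Since $|\delta_i|\le C(1+\|\beta^*\|)$, we get $\sum_im_i\delta_i^2\le C\lambda(1+\|\beta^*\|)$. Now (\ref{coerc}) yields $\|\beta^*\|^2\le C(1+\|\beta^*\|)$, so $\|\beta^*\|\le C$.
\end{proof}

For an index set $U$, put $H_U=\sum_{i\in U}m_ih_iB_iB_i^T+\lambda D$.

\begin{lemma}\label{lem2}
Fix $\eta\in(0,1)$. For all large $n$ there is a set $T$ of mass at most $C\eta^{-3/2}$ such that, with $U=T^c$ and $z_i=H_U^{-1/2}B_i$:
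\begin{enumerate}
\item[(a)] $\sum_{i\in U}m_iz_iz_i^T\preceq CI$, and $\|b\|_1^2\le CJ(b)+Cr^{-1}\theta^TH_U\theta$ for all $b=B^T\theta$;
\item[(b)] $|z_i|^2\le C/\lambda$ for all $i$, and $|z_i|^2\le\eta$ for $i\in U$;
\item[(c)] the set $\{i\in U:|z_i|^2>s\}$ has mass at most $Cs^{-3/2}$ for $0<s\le1$.
\end{enumerate}
The constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
First let $T$ be any set of mass at most a fixed number $M$. By Lemma \ref{lem1}, the set $F=\{i:h_i<f_i(0)/2\}$ has mass at most $C\lambda=o(r)$. For $n$ large, depending on $M$, the terms $i\in T\cup F$ in (\ref{coerc}) can be absorbed into the left side. This proves the second part of (a), and hence
\[
\lambda\|b\|_1^2\le C\theta^TH_U\theta .
\]
The first part of (b) follows, and so does $\sum_Fm_i\ip{x_i}{b}^2\le C\theta^TH_U\theta$. Therefore, with $Q=D_0+D_1$,
\begin{equation}\label{dom}
H_U\succeq c\Big(Q+\sum_{i\in U}m_iB_iB_i^T\Big),
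\end{equation}
which completes (a).

Next, let $I$ have mass $N\ge1$. With the cosines of Section \ref{sec4}, put $t_k=\sum_Im_i\ip{x_i}{\omega_k}^2$, so that $\sum_kt_k\le CN$. Enlarging the spline space to $W^1$ and applying Hadamard's inequality gives
\[
\log\frac{\det(Q+\sum_Im_iB_iB_i^T)}{\det Q}\le\sum_{k\ge0}\log\Big(1+\frac{t_k}{1+\pi^2k^2}\Big)\le CN^{1/3}.
\]
For the last step, use $\log(1+x)\le x$ when $k>N^{1/3}$. For the other terms, $\log(1+x)\le4x^{1/4}$ and H\"older's inequality give the bound $CN^{1/4}\{\sum_{k\le N^{1/3}}(1+k^2)^{-1/3}\}^{3/4}\le CN^{1/3}$.

Suppose now that $0<s\le1$ and that a set $I$ can be ordered so that
\begin{equation}\label{order}
B_i^T\Big(Q+\sum_{j\in I,\ j\ge i}m_jB_jB_j^T\Big)^{-1}B_i\ge s\qquad\text{for all }i\in I.
\end{equation}
Delete the terms in this order. By the matrix determinant lemma, deleting $i$ lowers the log determinant by at least $m_is$. Thus the mass $N$ of $I$ satisfies $N<1$ or $sN\le CN^{1/3}$. In both cases $N\le Cs^{-3/2}$.

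Start from $T=\emptyset$. While some $i\in U$ has $B_i^TH_U^{-1}B_i>\eta$, move it to $T$. If (\ref{dom}) holds before each move, the moved indices satisfy (\ref{order}) with $s=c\eta$, so their mass is at most $C_1\eta^{-3/2}$. Taking $M=C_1\eta^{-3/2}$, induction shows that this bound and (\ref{dom}) persist until the process stops. This proves (b). Finally, by (\ref{dom}), the set in (c) satisfies (\ref{order}) in any order, with $cs$ in place of $s$.
\end{proof}

In the next lemma only, $w_i$, $\zeta_i$ and $u_i$ are generic symbols.

\begin{lemma}\label{lem3}
Let $N,\varrho\ge1$. Let numbers $w_i\in[0,1]$ and vectors $|\zeta_i|\le1$ satisfy $\sum_iw_i\le N^2$ and $\sum_iw_i\zeta_i\zeta_i^T\preceq NI$. Let $u_i$ be independent with densities bounded by $C$, and put $\varphi_i(x)=\int_0^x\{I(u_i\le s)-I(u_i\le0)\}\,\mathrm ds$. Then
\[
\E\sup_{|v|\le\varrho}\Big|\sum_iw_i(\varphi_i-\E\varphi_i)(\zeta_i^Tv)\Big|\le C\varrho^3N^{19/20}.
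\]
\end{lemma}

\begin{proof}
Let $\gamma$ be standard normal and write $P_sF(x)=\E_\gamma F(x+s\gamma)$. Consider independent random functions $0\le F_i\le M$, a number $0<s\le1$, and $W=\sup_{|v|\le\varrho}\sum_iw_i\E P_s(F_i^2)(\zeta_i^Tv)$. We claim that
\begin{equation}\label{pac}
\E\sup_{|v|\le\varrho}\Big|\sum_iw_iP_s(F_i-\E F_i)(\zeta_i^Tv)\Big|\le C\Big(\frac{\varrho\sqrt W}{s}+\frac{M\varrho^2}{s^2}\Big).
\end{equation}
Append one coordinate to make $|\zeta_i|=1$, and append a zero to $v$. Then $P_sF(\zeta_i^Tv)$ is the average of $F(\zeta_i^Tv')$ over $v'\sim N(v,s^2I)$. For $|\alpha|\le1/M$, the variable
\[
\Lambda(v')=\alpha\sum_iw_i(F_i-\E F_i)(\zeta_i^Tv')-\alpha^2\sum_iw_i\E F_i^2(\zeta_i^Tv')
\]
satisfies $\E e^{\Lambda(v')}\le1$, because $e^x\le1+x+x^2$ for $x\le1$. The variational inequality for relative entropy gives, for all $v$,
\[
\int\Lambda\,\mathrm dN(v,s^2I)\le\frac{|v|^2}{2s^2}+\log\int e^\Lambda\,\mathrm dN(0,s^2I).
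\]
The positive part of the last term has mean at most one. Using both signs of $\alpha$ and optimizing over $|\alpha|$ proves (\ref{pac}).

Put $k_s(x)=\E(x+s\gamma)_+-x_+=\E(s\gamma-|x|)_+$. Then $0\le k_s\le s$ and $\int k_s=s^2/2$. Hence $\E k_s(x-u_i)\le Cs^2$ and $\E k_s^2(x-u_i)\le Cs^3$. Set
\[
s_1=N^{-2/5},\qquad s_2=N^{-11/20},\qquad s_3=(s_1^2-s_2^2)^{1/2}.
\]
Since $\varphi_i(x)-(x-u_i)_+$ is affine and $k_{s_1}=P_{s_2}k_{s_3}+k_{s_2}$,
\[
\varphi_i=P_{s_1}\varphi_i-P_{s_2}k_{s_3}(\cdot-u_i)-k_{s_2}(\cdot-u_i).
\]
We bound the three centered sums.

For the first, $0\le\varphi_i(x)\le|x|$ and $\E\varphi_i^2(x)\le C|x|^3$. Replacing $\varphi_i(x)$ by $\varphi_i(x)I(|x|\le2\varrho)$ changes the smoothed sum by at most $CN^2s_1^5=C$. Apply (\ref{pac}) with $M=2\varrho$ and $W\le C(\varrho^3N+s_1^3N^2)$. The result is at most $C\varrho^3N^{9/10}$.

For the second, (\ref{pac}) with $s=s_2$, $M=s_1$ and $W\le CN^2s_1^3$ gives $C(\varrho N^{19/20}+\varrho^2N^{7/10})$.

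For the third, note that $P_sk_s=k_{\sqrt2s}-k_s\ge(\sqrt2-1)k_s$. By (\ref{pac}), the expected supremum of the uncentered sum is at most $C(N^2s_2^2+\varrho Ns_2^{1/2}+\varrho^2/s_2)\le C\varrho^2N^{9/10}$. Its mean obeys the same bound.
\end{proof}

We now set up the quadratic approximation. Assume (\ref{noether}) and put $a_i=B_i^Tg/\sigma_n$. Fix a large integer $l_0$ and apply Lemma \ref{lem2} with $\eta=2^{-l_0-1}$. Constants $C$ below do not depend on $l_0$. Indices with $B_i=0$ play no role and are discarded. Put $\zeta_i=(z_i^T,a_i)^T$, and pad shorter vectors with a zero when needed. For large $n$, the set $U$ is partitioned into the levels
\[
I_l=\{i\in U:2^{-l-1}<|\zeta_i|^2\le2^{-l}\},\qquad l\ge l_0 .
\]
Write $N_l=2^{l/2}$. By Lemma \ref{lem2} and $\sum_im_ia_i^2\le C$,
\begin{equation}\label{level}
\max_{I_l}|\zeta_i|\le N_l^{-1},\qquad \sum_{I_l}m_i\le CN_l^3,\qquad \sum_Um_i\zeta_i\zeta_i^T\preceq CI .
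\end{equation}

Let $d_l=l^{10}/N_l$, which is decreasing and less than one for $l\ge l_0$. For $i\in I_l$, set $Z_i=1$ if $|u_i|\le d_l$. Otherwise let $Z_i$ be an independent Bernoulli variable with mean $d_l$. Then $p_i=\E Z_i$ lies in $[d_l,Cd_l]$.

Let $\mathcal G$ be generated by the weights and by $Z_i$ and $(1-Z_i)\psi(u_i)$, $i\in U$. Given $\mathcal G$, the $u_i$ are independent. If $Z_i=1$, the conditional density of $u_i$ is at most $C/d_l$, and it equals $f_i(\delta_i+s)/p_i$ for $|s|\le d_l$. Define
\[
\bar\psi_i=\E\{\psi(u_i)\mid\mathcal G\},\qquad S=\sum_Uw_i(\bar\psi_i-\mu_i)z_i .
\]
For $i\in I_l$, let $e_i$ be $z_i^TS$ clipped to $[-d_l/2,d_l/2]$. It is $\mathcal G$-measurable. Put
\[
\xi_i=\psi(u_i-e_i)-\E\{\psi(u_i-e_i)\mid\mathcal G\},\qquad \Delta=\sum_U\{w_i\xi_i+(w_i-m_i)\mu_i\}z_i .
\]
Given $\mathcal G$, the $\xi_i$ are independent and centered, and $\xi_i=0$ when $Z_i=0$. By (\ref{var}) and (\ref{level}), every non-random vector $z$ satisfies
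\begin{equation}\label{proj}
\E\{z^T(S+\Delta)\}^2\le C|z|^2 .
\end{equation}
Finally, put $\bar e_i=z_i^T(S+\Delta)$ and
\begin{align*}
\Phi_i(x)&=w_i\rho(u_i-x)+w_i(\bar\psi_i+\xi_i)x-m_ih_ix^2/2,\\
X_l&=\sup_{|v|\le l}\Big|\sum_{i\in I_l}\{\Phi_i(\bar e_i+\zeta_i^Tv)-\Phi_i(\bar e_i)\}\Big| .
\end{align*}

\begin{lemma}\label{lem4}
For all large $n$ there is an event $\Omega$ with $\PP(\Omega)\ge1-C/l_0$ such that $\E(X_lI_\Omega)\le Cl^{-2}$ for every $l\ge l_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} With probability at least $1-C/l_0$, the following hold for all $l\ge l_0$, $k\in\{1,2\}$ and $j\in\{0,1\}$:
\begin{gather*}
\max_{I_l}w_i\le2l,\qquad \sum_{I_l}w_i\le l^2N_l^3,\qquad \Big|\sum_U(w_i-m_i)\mu_iz_i\Big|\le l_0,\\
\Big\|\sum_{I_l}(w_i^k-\E w_i^k)h_i^j\zeta_i\zeta_i^T\Big\|_F\le lN_l^{-1/2}.
\end{gather*}
Indeed, the first bound fails with probability at most $CN_l^3e^{-2l}$, and the second with probability at most $Cl^{-2}$. By (\ref{var}) and Lemmas \ref{lem1} and \ref{lem2}(b), the vector in the third has second moment at most $C\sum_im_i\mu_i^2|z_i|^2\le C$. The Frobenius norm has second moment at most $C\sum_{I_l}m_i|\zeta_i|^4\le C/N_l$.

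From now on condition on such weights. Summing the last bound over $l$ gives
\begin{equation}\label{gram}
\sum_U(w_i+w_i^2)\zeta_i\zeta_i^T\preceq CI .
\end{equation}
Fix $l$, and write $N=N_l$ and $d=d_l$. Call a term \emph{negligible} if its expected absolute value on $\Omega$ is at most $Cl^CN^{-c}$. Such a bound is $O(l^{-2})$.

\emph{Step 2: the Hessian.} Put $\nu_i=w_iZ_i/p_i$ and $M_i=(\nu_i-w_i)h_i\zeta_i\zeta_i^T$ for $i\in I_l$. These matrices are independent and centered. Step 1 and (\ref{gram}) give
\[
\Big\|\sum\E M_i^2\Big\|_{\rm op}\le C/N,\qquad \sum\E\,\tr M_i^2\le Cl^{-7},\qquad \sum\E\,\tr M_i^4\le CN^{-2}.
\]
Expand the fourth power and use $\tr(M_iM_jM_iM_j)\le\tr(M_i^2M_j^2)$ to get
\[
\E\,\tr\Big(\sum M_i\Big)^4\le\sum\E\,\tr M_i^4+3\,\tr\Big\{\Big(\sum\E M_i^2\Big)^2\Big\}\le C/N .
\]
Hence the operator norm of $E_l=\sum_{I_l}(\nu_i-m_i)h_i\zeta_i\zeta_i^T$ is negligible. The same argument applies with $h_i$ replaced by one. Outside probability $Cl^{-2}$ we therefore have the $\mathcal G$-measurable bounds
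\begin{equation}\label{nu}
\sum_{I_l}\nu_i\le l^4N^3,\qquad \sum_{I_l}\nu_i\zeta_i\zeta_i^T\preceq CI .
\end{equation}

\emph{Step 3: moving the center.} Obtain $\Delta_l$ from $\Delta$ by deleting the terms $w_j\xi_jz_j$ from levels above $5l$. Then
\[
\E|\Delta_l|^2\le2l_0^2+2\sum_{k\le5l}\sum_{j\in I_k}w_j^2p_j|z_j|^2\le Cl^{14},
\]
so $|\Delta_l|\le l^9$ outside probability $Cl^{-4}$. Let $\Omega$ be the event that this bound, (\ref{nu}) and the bounds of Step 1 hold for every $l\ge l_0$.

For $i\in I_l$, (\ref{gram}) gives $\E\{z_i^T(\Delta-\Delta_l)\}^2\le Cd_{5l}N^{-2}\le Cl^{10}N^{-7}$. By Hoeffding's inequality and (\ref{gram}), $z_i^TS$ is sub-Gaussian with variance proxy $CN^{-2}$. Thus
\begin{equation}\label{clip}
\E|z_i^TS-e_i|\le C\exp(-cl^{20}).
\end{equation}
Replacing $\bar e_i$ by $e_i+z_i^T\Delta_l$ changes $X_l$ by at most
\[
C\sum_{I_l}(w_i+m_i)|\bar e_i-e_i-z_i^T\Delta_l| .
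\]
This has mean at most $Cl^7N^{-1/2}$ and is negligible.

\emph{Step 4: the expansion.} Let $\varphi_i$ be defined as in Lemma \ref{lem3} with $u_i-e_i$ in place of $u_i$. The identity of Knight (1998) reads
\[
\rho(u_i-e_i-x)-\rho(u_i-e_i)=-x\psi(u_i-e_i)+\varphi_i(x).
\]
For $|s|\le d$, the conditional density of $u_i$ gives
\[
\bar\psi_i-\E\{\psi(u_i-s)\mid\mathcal G\}=(Z_i/p_i)\{h_is+O(d^2)\}.
\]
Write $\varphi_i^c=\varphi_i-\E(\varphi_i\mid\mathcal G)$. For $|x|\le d/2$, the last two displays yield
\[
\Phi_i(e_i+x)-\Phi_i(e_i)=w_i\varphi_i^c(x)+(\nu_i-m_i)h_i(e_ix+x^2/2)+O(\nu_id^2|x|).
\]
Take $x=\zeta_i^Tv'$ with $|v'|\le\varrho=2l^9$, so that $|x|\le d/2$. The sum over $I_l$ is
\begin{equation}\label{expand}
\sum_{I_l}w_i\varphi_i^c(\zeta_i^Tv')+Y_l^Tv'+\tfrac12v'^TE_lv'+O\Big(d^2\sum_{I_l}\nu_i|\zeta_i^Tv'|\Big),
\end{equation}
where $Y_l=\sum_{I_l}(\nu_i-m_i)h_ie_i\zeta_i$.

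The third term is uniformly negligible by Step 2. The fourth is at most $Cl^CN^{-1/2}$ by (\ref{nu}) and the Cauchy--Schwarz inequality. Only indices with $Z_i=1$ contribute to the first. Given $\mathcal G$, apply Lemma \ref{lem3} to these indices, with weights $w_i/l^{15}$, vectors $N\zeta_i$ and variables $N(u_i-e_i)$. Its hypotheses follow from (\ref{nu}), since $w_iZ_i\le Cd\nu_i$ and $l_0$ is large. The supremum of the first term thus has mean at most $Cl^{15}\varrho^3N^{-1/20}$, which is negligible.

Subtract (\ref{expand}) at $v'=\Delta_l$ from its value at $v'=\Delta_l+v$. On $\Omega$, this bounds $X_l$ by $l|Y_l|$ plus negligible terms.

\emph{Step 5: the linear term.} By (\ref{clip}) and $\nu_i\le w_i/d$, the difference $Y_l-E_lS$ is negligible. Write $E_l=\sum M_i+E_l'$, where $E_l'$ depends only on the weights and $\|E_l'\|_F\le lN^{-1/2}$. Since $\mathrm{Cov}(S)\preceq CI$, the vector $E_l'S$ is negligible.

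Write $S=\sum_jS_j$ with $S_j=w_j(\bar\psi_j-\mu_j)z_j$, and set $M_i=0$ outside $I_l$. The pairs $(M_i,S_i)$ are independent and centered, so
\[
\E\Big|\sum_{i\ne j}M_iS_j\Big|^2\le2\sum_{i\ne j}\E|M_iS_j|^2\le C\sum_i\E\,\tr M_i^2\le Cl^{-7}.
\]
The diagonal terms are $M_iS_i=w_i^2(Z_i/p_i-1)(\bar\psi_i-\mu_i)h_i|z_i|^2\zeta_i$. Their total variance is at most $Cl^CN^{-2}$. Their total mean is $\sum_{I_l}w_i^2c_i\zeta_i$ with $|c_i|\le CN^{-2}$. By (\ref{gram}), its norm is at most $C(\sum_{I_l}w_i^2c_i^2)^{1/2}\le Cl^CN^{-1/2}$. Hence $l\,\E|Y_l|\le Cl^{-5/2}$, which completes the proof.
\end{proof}

We now prove the theorems in order.

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Localization.} Write $\theta=\theta^*+H_U^{-1/2}(S+\Delta+v)$, and let $\tilde v$ correspond to $\tilde\theta$. Put $\tilde D=\lambda H_U^{-1/2}DH_U^{-1/2}$. We have
\[
\tilde D+\sum_Um_ih_iz_iz_i^T=I,\qquad S+\Delta=\sum_U\{w_i(\bar\psi_i+\xi_i)-m_i\mu_i\}z_i .
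\]
With the identity in Lemma \ref{lem1}, these show that (\ref{obj}) minus its value at $v=0$ equals $L_U(v)+L_T(v)$, where
\begin{align*}
L_U(v)&=|v|^2/2+\sum_U\{\Phi_i(\bar e_i+z_i^Tv)-\Phi_i(\bar e_i)\},\\
L_T(v)&=\sum_T\big[w_i\{\rho(u_i-\bar e_i-z_i^Tv)-\rho(u_i-\bar e_i)\}+m_i\mu_iz_i^Tv\big].
\end{align*}
The function $L_U(v)-v^T\tilde Dv/2$ is a sum of check losses and an affine function, so it is convex.

By Lemma \ref{lem4}, the event $\Omega'=\Omega\cap\{\sum_lX_l\le1/8\}$ has probability at least $1-C/l_0$. On $\Omega'$, the convex function $L_U(v)-v^T\tilde Dv/4$ vanishes at zero and is at least $1/8$ on the unit sphere. It is therefore at least $|v|/8$ for $|v|\ge1$. Put $W=\sum_T(w_i+m_i)$, which is $O_P(1)$ for fixed $l_0$. Lemma \ref{lem2}(a) and $\lambda\ge c$ give
\[
|L_T(v)|\le CW\{(v^T\tilde Dv)^{1/2}+r^{-1/2}|v|\}.
\]
Consequently, on $\Omega'$ and for $|v|\ge1$,
\[
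L_U(v)+L_T(v)\ge(1/8-CWr^{-1/2})|v|-CW^2 .
\]
The left side is nonpositive at $\tilde v$, so $|\tilde v|I_{\Omega'}=O_P(1)$.

\emph{Linearization.} Put $\tilde e_i=B_i^T(\tilde\theta-\theta^*)=\bar e_i+z_i^T\tilde v$. By optimality there are subgradients $\tilde\psi_i\in\partial\rho(u_i-\tilde e_i)$ with $\sum_iw_i\tilde\psi_iB_i=\lambda D\tilde\theta$. Since $B(t)=Hg$, Lemma \ref{lem1} gives
\[
\sigma_n^{-1}B(t)^T(\tilde\theta-\theta^*)=Q_1+Q_2+Q_3,
\]
where
\begin{gather*}
Q_1=\sum_ia_i\{w_i\psi(u_i)-m_i\mu_i\},\qquad Q_2=\sum_ia_im_i\{f_i(0)-h_i\}\tilde e_i,\\
Q_3=\sum_ia_i\big[w_i\{\tilde\psi_i-\psi(u_i)\}+m_ih_i\tilde e_i\big].
\end{gather*}
These sums do not depend on $l_0$. By (\ref{noether}), $\sum_im_ia_i^2\delta_i^2\le C\lambda\max_ia_i^2\to0$. Hence, using (\ref{var}),
\[
\E\Big\{Q_1-\sum_ia_iw_i\psi(\epsilon_i)\Big\}^2\le C\sum_im_ia_i^2|\delta_i|\to0 .
\]

For fixed $l_0$, the matrix $\sum_{i=1}^nm_iz_iz_i^T$ is bounded by Lemma \ref{lem2}. If non-random numbers $c_i$ satisfy $\sum_im_ic_i^2\to0$, it follows that $|\sum_im_ic_iz_i|\to0$. By (\ref{proj}) and localization,
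\begin{equation}\label{small}
I_{\Omega'}\sum_im_ic_i\tilde e_i=o_P(1).
\end{equation}
In particular, $I_{\Omega'}Q_2=o_P(1)$.

Fix $l_1>l_0$. The union of $T$ and the levels below $l_1$ has bounded mass. Its contribution to $Q_3$ is $o_P(1)$ on $\Omega'$, by $\max_i|a_i|\to0$ and (\ref{small}). Write $\sum'$ for the sum over the remaining indices. On $\{|\tilde v|\le l_1-1\}$ and for $|\alpha|\le1$, the vector $(\tilde v^T,\alpha)^T$ has norm at most $l_1$. The definition of $X_l$ and the convexity of $\rho$ then give
\[
2\sum_{l\ge l_1}X_l\ge{\sum}'\{\Phi_i(\tilde e_i+\alpha a_i)-\Phi_i(\tilde e_i)\}\ge-\alpha Q_3'-C\alpha^2,
\]
where $Q_3'=\sum'a_i\{w_i(\tilde\psi_i-\bar\psi_i-\xi_i)+m_ih_i\tilde e_i\}$. Taking $\alpha=\pm l_1^{-1/2}$ gives
\[
|Q_3'|\le2l_1^{1/2}\sum_{l\ge l_1}X_l+Cl_1^{-1/2}.
\]
By Lemma \ref{lem4}, the right side has mean at most $Cl_1^{-1/2}$ on $\Omega$.

What remains of $Q_3$ is $\sum'a_iw_i\{\bar\psi_i+\xi_i-\psi(u_i)\}$. Given $\mathcal G$, its terms are independent and centered, and they vanish when $Z_i=0$. Its second moment is therefore at most $Cd_{l_1}$. Letting $n$, then $l_1$, and then $l_0$ tend to infinity proves $Q_2+Q_3=o_P(1)$.

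\emph{Bias.} Lemma \ref{lem1} and $\delta_i=B_i^T(\theta^*-\theta_0)+\ip{x_i}{b_a}$ give
\[
H(\theta^*-\theta_0)=-\lambda D\theta_0+\sum_im_iB_i\{O(\delta_i^2)-f_i(0)\ip{x_i}{b_a}\}.
\]
Multiplying by $g^T$, we obtain
\[
B(t)^T(\theta^*-\theta_0)=b_\lambda(t)+\sigma_n\,O\big(\lambda\max_i|a_i|+\sqrt r\,\|b_a\|\big)=b_\lambda(t)+o(\sigma_n).
\]
This proves (\ref{lin}).

\emph{Normality.} By (\ref{var}), $\sum_ia_i^2(w_i^2-\E w_i^2)=o_P(1)$. Also $\sum_i|a_i|^3\E w_i^3\to0$. If $\sigma_n=O(s_n)$, Lyapunov's theorem applied conditionally on the weights gives the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so increasing functions of distinct counts have nonpositive covariance. Moreover,
\[
\E e^{w_i}\le\exp\{r\pi_i(e^{1/(n\pi_i)}-1)\}\le1+Cr/n .
\]
Thus Assumption \ref{A4} holds. The identity $\E w_i^2=m_i\{(n\pi_i)^{-1}+(r-1)/n\}$ gives the formula for $s_n^2$ and the last sentence of (a). The rest of (a) is Theorem \ref{th1}.

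For (b) we use the following consequence of Assumptions \ref{A1} and \ref{A6}:
\begin{equation}\label{compact}
\|b_n\|_q\le C\ \text{ and }\ \frac1n\sum_i\ip{x_i}{b_n}^2\to0\quad\Longrightarrow\quad\max_i|\ip{x_i}{b_n}|\to0 .
\end{equation}
Indeed, every subsequence has a further subsequence converging to some $b$, weakly in $W^q$ and strongly in $L^2$. The limit satisfies $\Gamma b=0$, so $|\ip{x_i}{b_n}|\le C\|b_n-b\|$. If $\Gamma$ is injective, this also shows that $b_n\to0$ weakly in $W^q$.

Take $\sigma_n^2=B(t)^TH^{-1}B(t)=g^THg$ and $b_n=B^Tg/\sigma_n$. Then $\lambda J(b_n)\le1$ and $n^{-1}\sum_i\ip{x_i}{b_n}^2\le C/r$. By (\ref{coerc}) and (\ref{compact}), condition (\ref{noether}) holds. Weak convergence of $b_n$ and strong convergence of $\beta_0$ give
\[
b_\lambda(t)/\sigma_n=-\lambda\ip{b_n^{(q)}}{\beta_0^{(q)}}\to0 .
\]
Finally, $\sigma_n^2=\sup_\theta\{B(t)^T\theta\}^2/\theta^TH\theta\ge c/r$, as the constant spline shows. Hence $b_a(t)=o(\sigma_n)$, and Theorem \ref{th1} proves (b).
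\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\mathcal Q$ be the space of polynomials of degree less than $q$, with $\mathcal Q=\{0\}$ if $q=0$. Give the splines that are $L^2$-orthogonal to $\mathcal Q$ the inner product $\lambda\ip{b_1^{(q)}}{b_2^{(q)}}$. Each curve $x\perp\mathcal Q$ has a representer in this space, for the functional $\ip{x}{\cdot}$. We first find $M\to\infty$ with $M=o(r)$ and uniformly bounded curves $x^{(1)},\dots,x^{(M)}\perp\mathcal Q$ whose representers $k_j$ are orthonormal and satisfy
\[
k_1(t)=\dots=k_M(t)=\gamma>0,\qquad M\gamma^2\ge c .
\]

If $q=0$, take an orthonormal basis $k_j$ of an $M$-dimensional space of splines containing the constants, and put $x^{(j)}=\lambda k_j$. Then $\|x^{(j)}\|=\sqrt\lambda$ and $\sum_jk_j(t)^2\ge1/\lambda$.

If $q\ge1$, consider first $\lambda=1$. As $K\to\infty$, the representer of a fixed curve converges to its representer in $W^q\cap\mathcal Q^\perp$. These limits depend injectively on the curve and are dense in that space. We may thus choose a linearly independent sequence of curves whose first limiting representer does not vanish at $t$. Fix $M$ and orthonormalize the representers of the first $M$ curves. For general $\lambda$ and large $K$, scaling gives $\|x^{(j)}\|\le C_M\sqrt\lambda$ and $\sum_jk_j(t)^2\ge c/\lambda$, with $c$ independent of $M$. Since $\lambda\to0$, we may let $M\to\infty$ slowly.

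In both cases the bounds hold for every orthonormal basis of the same span. An orthogonal change of basis makes the values $k_j(t)$ equal and positive.

Use each $x^{(j)}$ exactly $\lfloor n/r\rfloor$ times, so that its copies have mass $m\in[1/2,1]$. Divide the other indices evenly among an orthonormal basis of $\mathcal Q$, or give them the zero curve if $q=0$. Choose a Lipschitz error density $f$ with bounded support, $\tau$-quantile zero and $f(0)>0$, such that
\[
\epsilon_i\ge-\tau(1-\tau)/10,\qquad \PP(\epsilon_i\ge1)\ge(1-\tau)/2 .
\]

The objective and the matrix $H$ now separate. We have $B_i^Tg=\gamma/\{1+mf(0)\}$ for copies of $x^{(j)}$, and $B_i^Tg=O(1/r)$ otherwise. Hence $s_n^2\asymp M\gamma^2$ and $\max_i|B_i^Tg|=o(s_n)$. Furthermore, $\tilde\beta=\tilde P+\sum_j\tilde c_jk_j$. The coefficients of $\tilde P\in\mathcal Q$ are weighted sample quantiles. They are $O_P(r^{-1/2})$, by Chebyshev's inequality applied to their scores. The coefficient $\tilde c_j$ minimizes $\sum R_i\rho(\epsilon_i-x)+x^2/2$ over $x$, where the sum is over the copies of $x^{(j)}$.

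Always $\tilde c_j\ge-\tau(1-\tau)/10$. If these copies receive exactly one draw and its error is at least one, then $\tilde c_j=\tau$. The probability of exactly one draw is $me^{-m}+o(1)\ge0.3$, and these events are asymptotically pairwise independent. By Chebyshev's inequality,
\[
M^{-1}\sum_j\tilde c_j\ge(0.15-0.1)\tau(1-\tau)-o_P(1).
\]
Thus $\tilde\beta(t)/s_n\ge c\sqrt M$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
(a) For sequential rules take $\varpi=\varpi^*$. Put $b=v_t(\varpi)^{-1/2}B^TH(\varpi)^{-1}B(t)$ and $\vartheta=\lambda\|b\|_q^2$. Then
\[
b(t)^2=v_t(\varpi),\qquad \sum_i\varpi_i\iota_i\ip{x_i}{b}^2=1-\vartheta .
\]
Consider the slopes $\beta=\alpha b$ and the densities $f_i(u)=\underline f_i\exp[-\underline f_i\rho(u)/\{\tau(1-\tau)\}]$. These densities belong to $\mathcal F$ and have Fisher information $\iota_i$ for location. The normalized loss is $(\hat\alpha-\alpha)^2$, where $\hat\alpha=\hat\beta(t)/b(t)$.

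The selection probabilities do not involve $\alpha$. The score for $\alpha$ is therefore a sum of martingale differences, one for each distinct response read. Its variance is $\sum_i\PP_\alpha(i\text{ is read})\,\iota_i\ip{x_i}{b}^2$. This equals $1-\vartheta$ for a response-independent subsample. By (\ref{equiv}), it is at most $1-\vartheta$ for a sequential rule.

We use the van Trees inequality (Gill and Levit, 1995). It applies to a likelihood that is absolutely continuous in $\alpha$ with centered score, and to an absolutely continuous prior density vanishing at the ends of its support. If their Fisher informations are at most $I$ and $I_0$, then $\E(\hat\alpha-\alpha)^2\ge1/(I+I_0)$.

Take a centered Gaussian prior with variance $1/\max(\vartheta,\varepsilon/2)$. Then $\lambda\E\|\beta\|_q^2\le1$ and $I+I_0\le1+\varepsilon/2$. Apply the inequality to $\hat\alpha$ clipped to $[-\sqrt A/2,\sqrt A/2]$. This gives
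\[
\E\min\{(\hat\alpha-\alpha)^2,A\}\ge(1+\varepsilon/2)^{-1}-4\E\{\alpha^2I(|\alpha|>\sqrt A/2)\}.
\]
The prior variance is at most $2/\varepsilon$, so the right side exceeds $1-\varepsilon$ for some $A=A(\varepsilon)$.

For the ball, put $\vartheta'=\max(\vartheta,1/2)$ and use the squared cosine prior on $|\alpha|\le\vartheta'^{-1/2}$. Its information is $\pi^2\vartheta'$, so $I+I_0\le\pi^2<10$. After clipping $\hat\alpha$ to this interval, the loss is at most $8$.

(b) The expected number of selected indices is at most $r-r^{3/4}$. By Chebyshev's inequality, the budget is exceeded with probability at most $r^{-1/2}$. Since the loss is bounded, we may ignore this event. The independent weights satisfy Assumption \ref{A4}.

Put $\sigma_n^2=v_t(\varpi)$, which is at least $c/r$ as in the proof of Theorem \ref{th2}. For every error law in $\mathcal F$, we have $H\succeq H(\varpi^\circ)\succeq(1-2r^{-1/4})H(\varpi)$. A direct calculation of $s_n^2$ gives
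\begin{equation}\label{budget}
s_n^2+\lambda g^TDg=g^TH(\varpi^\circ)g\le g^THg\le\{1+o(1)\}\sigma_n^2 .
\end{equation}
Since $\varpi_i^\circ\ge r^{3/4}/n$, the functions $B^Tg/\sigma_n$ satisfy the hypothesis of (\ref{compact}). Thus (\ref{noether}) holds.

Fix $M$, let $\|\beta\|_q\le M$, and let $\beta_0$ be the $W^q$-projection of $\beta$ onto the splines. Then $b_a(t)=o(\sigma_n)$ and $b_\lambda(t)^2\le(\lambda g^TDg)\,\lambda\|\beta\|_q^2$. Theorem \ref{th1} applies to every sequence of such slopes and of error laws in $\mathcal F$, so (\ref{lin}) holds uniformly over them. The truncated loss is bounded and Lipschitz. Therefore, uniformly,
\[
\E_\beta\min\big[\{\tilde\beta(t)-\beta(t)\}^2/\sigma_n^2,\ A\big]\le\frac{s_n^2+(\lambda g^TDg)\,\lambda\|\beta\|_q^2}{\sigma_n^2}+o(1).
\]
Average over $\beta$, noting that $s_n$ and $g$ do not depend on it. By (\ref{budget}) and $\PP(\|\beta\|_q>M)\le1/(\lambda M^2)$,
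\[
\limsup\mathcal R_A(\sigma_n^2)\le1+A/(\lambda M^2).
\]
Letting $M\to\infty$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. Adv Neural Inf Process Syst 24
\item Catoni O (2007) PAC-Bayesian Supervised Classification. IMS Lecture Notes Monograph Series 56
\item Chaloner K (1984) Optimal Bayesian experimental design for linear models. Ann Statist 12:283--300
\item Donoho DL (1994) Statistical estimation and optimal recovery. Ann Statist 22:238--270
\item Elfving G (1952) Optimum allocation in linear regression theory. Ann Math Statist 23:255--262
\item Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1:59--79
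\item He S, Yan X (2022) Functional principal subspace sampling for large scale functional data analysis. Electron J Statist 16:2621--2682
\item Huber PJ (1973) Robust regression: asymptotics, conjectures and Monte Carlo. Ann Statist 1:799--821
\item Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Statist 11:286--295
\item Kato K (2012) Estimation in functional linear quantile regression. Ann Statist 40:3108--3136
\item Knight K (1998) Limiting distributions for $L_1$ regression estimators under general conditions. Ann Statist 26:755--770
\item Liu H, You J, Cao J (2021) Functional L-optimality subsampling for massive data. arXiv preprint
\item Mutn\'y M, Krause A (2022) Experimental design for linear functionals in reproducing kernel Hilbert spaces. Adv Neural Inf Process Syst 35
\item Portnoy S, Koenker R (1997) The Gaussian hare and the Laplacian tortoise. Statist Sci 12:279--300
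\item Pronzato L, Wang H (2021) Sequential online subsampling for thinning experimental designs. J Statist Plann Inference 212:169--193
\item Sang P, Shang Z, Du P (2022) Statistical inference for functional linear quantile regression. arXiv:2202.11747
\item Tuo R, Zou L (2024) Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248
\item Vayness E, Sangnier M (2026) Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260
\item Wang H, Ma Y (2021) Optimal subsampling for quantile regression in big data. Biometrika 108:99--112
\item Wang H, Zhu R, Ma P (2018) Optimal subsampling for large sample logistic regression. J Amer Statist Assoc 113:829--844
\item Wang J, Wang H, Xiong S (2022) Unweighted estimation based on optimal sample under measurement constraints. arXiv:2210.04079
\item Yan Q, Li H, Niu C (2022) Optimal subsampling for functional quantile regression. arXiv:2205.02718
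\end{list}

\end{document}
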